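# The Minimax Regret of Horizon-Free Reinforcement Learning: the Power of Shifting the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a universal constant, the minimax expected regret of time-homogeneous tabular Markov decision processes (MDPs) whose total reward is at most $1$. With $S$ states, $A$ actions, any horizon $H$, and $K\ge\mathrm{poly}(S,A)$ episodes, it is
$$\Theta\Big(\sqrt{SAK\,\log\log\log\min\{S,H\}}\Big).$$
The main contribution is the upper bound, attained in polynomial time. The best previous leading term was $\sqrt{SAK}\log(SAK)$ (Zhou et al., 2026). Our bound shows that the triple logarithm in a recent counterexample of Chen (2026) is exactly the price of long-horizon planning over contextual bandits. The proof rests on a new structural lemma about optimal value functions at shifted horizons.

## 1 Introduction

Episodic reinforcement learning (RL) in a tabular MDP contains contextual bandits as a special case. If the return of an episode lies in $[0,1]$, the two problems have the same scale and their minimax regrets can be compared. For bandits with $S$ contexts and $A$ arms the answer is $\Theta(\sqrt{SAK})$. For MDPs it has remained unknown.

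Jiang and Agarwal (2018) asked whether a long horizon $H$ makes learning harder. Zhang, Ji and Du (2022) gave a polynomial-time algorithm with regret independent of $H$, and asked whether $O(\sqrt{SAK})$ is attainable. Zhou et al. (2026) came within a factor $\log(SAK)$ for large $K$. Chen (2026) then answered the question negatively, with instances on which the regret exceeds $\sqrt{SAK}$ by a factor $\sqrt{\log\log\log S}$, and left the true order open. These results do not even decide whether the regret grows as $\sqrt K$ uniformly in $H$. The question behind this line of work therefore remains:

> *Exactly how much harder is tabular RL than contextual bandits?*

| Paper | Type | Order of the regret |
|---|---|---|
| Zhang et al. (2021) | upper | $(\sqrt{SAK}+S^2A)\,\mathrm{polylog}(S,A,K,H)$ |
| Zhang et al. (2022) | upper | $\sqrt{S^9A^3K}\,\mathrm{polylog}(S,A,K)$ |
| Zhou et al. (2026) | upper | $\sqrt{SAK}\,\iota+S^8A^3\iota^2$ |
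| **Theorem 1** | upper | $\sqrt{SAK\ell}+S^8A^3\iota^8$ |
| Chen (2026) | lower | $\sqrt{SAK\log\log\log S}$, along one sequence of pairs $(S,H)$ |
| **Theorem 2** | lower | $\sqrt{SAK\ell}$, for all $S\ge3$ and $H\ge2$ |

*Table 1: Here $\iota=\log(SAK)$ and $\ell=\log\log\log\min\{S,H\}$, with $\log z:=\ln\max\{z,e\}$. The earlier upper bounds hold with high probability. Ours is in expectation.*

### 1.1 Our Result

**Theorem 1.** *Suppose rewards are non-negative and sum to at most $1$ in each episode. Algorithm 1 runs in time $\mathrm{poly}(S,A,H,K)$, and its expected regret is at most*
$$C\big(\sqrt{SAK\ell}+S^8A^3\iota^8\big)$$
*for a universal constant $C$.*

**Theorem 2.** *Let $S\ge3$, $A\ge2$, $H\ge2$ and $K\ge S^2A$. Every algorithm has expected regret at least $\sqrt{SAK\ell}/C$ on some such MDP.*

Hence the minimax regret is $\Theta(\sqrt{SAK\ell})$ whenever $K\ge S^{16}A^6$, a threshold that does not involve $H$. The rate contains no logarithm of $K$ or of $A$. In this range, MDPs are within a constant factor of contextual bandits exactly when $\min\{S,H\}$ stays bounded.

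### 1.2 Related Work

**Tabular MDP.** Azar et al. (2017) and Zhang et al. (2024) obtained minimax rates up to logarithms when each reward lies in $[0,1]$. For time-inhomogeneous MDPs, Zamir et al. (2026) removed the logarithms, extending the MOSS algorithm of Audibert and Bubeck (2009). In that model each transition row is used at most once per episode and is tested against one value function. Both properties fail in ours, and these failures are the main obstacles.

**Dependence on Horizon.** Wang et al. (2020) and Zhang et al. (2021) reduced the dependence on $H$ to a polylogarithm. Li et al. (2021) removed it at a cost exponential in $S$. Zhang et al. (2022) made the cost polynomial, and Li and Yang (2023) and Zhou et al. (2026) improved the polynomial.

**Comparison with the Closest Work.** We borrow the following ideas.

- From Zhang et al. (2022): collecting initial samples with stationary policies, planned in a discounted model built on frequently observed transitions.
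- From Zhou et al. (2026): reserving a short suffix of each episode, exploring only when a reward-seeking policy meets an unknown pair, and cutting a value function around its mean.
- From Lee and Oh (2025): the bonus $c/N$ and its analysis by a quadratic potential.
- From Zamir et al. (2026): paying for failures of optimism in expectation.

The structural lemma (Lemma 3) and the treatment of the inverse-count sum (Lemma 6) are new. The mechanism of the lower bound is due to Chen (2026). Theorem 2 only adapts it, with random delays, to every pair $(S,H)$.

## 2 Preliminaries

**Notations.** $C$ denotes a universal constant that may change from line to line. For a distribution $p$ on states, $pf$ is the mean of $f$ and $\mathbb V(p,f)$ its variance. A function has *unit range* if its values on the support of $p$ lie in an interval of length $1$. For i.i.d. samples $y_1,y_2,\dots$ from $p$, put
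$$G_n(f)=\sum_{i\le n}\big(f(y_i)-pf\big).$$

**Episodic Tabular MDP.** The MDP has an unknown time-homogeneous kernel $P$, a known reward $r(s,a)\ge0$, and an initial distribution $\mu_1$.

**Assumption 1.** Every trajectory of $H$ steps that can occur from $\mu_1$ has total reward at most $1$.

**Value Functions and Regret.** We index values by the number of steps left: $V_0=0$ and $V_{t+1}(s)=\max_a\{r(s,a)+P_{s,a}V_t\}$. This defines $V_t$ for all $t\ge0$, including $t>H$, and $V_t$ is non-decreasing in $t$. The expected regret is $K\mu_1V_H$ minus the expected reward collected in $K$ episodes.

**Additional Notations.** A *triple* $x=(s,a,t)$ stands for playing $a$ in $s$ with $t$ steps to follow. It is *feasible* if $s$ can be reached from $\mu_1$ with at least $t+1$ of the $H$ steps left. In that case $V_{t+1}(s)\le1$, we have $V_t\le1$ on the support of $P_{s,a}$, and all successor triples are feasible. We write
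$$g(x)=V_{t+1}(s)-r(s,a)-P_{s,a}V_t\ge0,\qquad \sigma^2(x)=\mathbb V(P_{s,a},V_t).$$
The triple visited at step $h$ is $x_h$.

## 3 Technical Overview

Existing analyses lose logarithms in three places.

**Source 1: Union Bound over Steps.** One empirical row must be accurate for all of $V_0,\dots,V_{H-1}$. Rounding leaves $\mathrm{poly}(S)$ relevant functions, which costs $\log S$. Our main lemma replaces this cost by $\ell$.

**Lemma 3 (Complexity of Optimal Value Functions).** *There is a function $\nu\ge0$ on feasible triples with the following properties.*

*(a) For any policy run from a feasible triple, $\mathbb E\sum_h\nu(x_h)\le CS^2$. For any policy run from $\mu_1$ with horizon $H'\in[H/2,H]$,*
$$\mathbb E\sum_h\nu(x_h)\le C\Big(1+S^5\,\mathbb E\sum_hg(x_h)\Big).$$

*(b) Fix $p=P_{s,a}$, $N>0$, $z\ge0$ and $0<\lambda\le1/(CS^2)$. With probability at least $1-Ce^{-z}$, for all $n\le N$ and all feasible $(s,a,t)$,*
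$$|G_n(V_t)|\le\lambda N\nu(s,a,t)+C(\ell+z)/\lambda .$$

Thus, for near-optimal policies, the whole sequence $(V_t)$ behaves like a family of $e^{O(\ell)}$ functions.

The reason is that along an optimal trajectory $V_{t+\delta}-V_t$ is a non-negative supermartingale and $V_t-V_{t-\delta}$ is a submartingale. While such a difference is small, it accumulates little variance. We may then replace $V_t$ by a value function at a shifted horizon.

Only $J\approx\log\min\{S,H\}$ dyadic sizes of $\delta$ matter. The forward difference drifts down and the backward difference drifts up, so the range of usable sizes can rarely move. We can therefore average over a whole range of sizes, which leaves effectively $\mathrm{polylog}\,J$ choices. A union bound over those costs $\log\log J\approx\ell$.

**Source 2: Summing Inverse Counts.** The sum of $1/N(s,a)$ over all visits is logarithmic in the final count. We cancel this logarithm by comparing the planner with a policy $\bar\pi$ that maximizes value plus a logarithmic barrier on visit counts. If a count grows by a large factor in one epoch, then either it ends far above the count of $\bar\pi$, or it was far below that count in the previous epoch. Optimality of $\bar\pi$ controls the first case. In the second case $\bar\pi$ earned a large bonus earlier, which enters the regret with a negative sign.

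**Source 3: Union Bound over Pairs and Episodes.** The comparator $\bar\pi$ does not depend on the samples being analyzed, so its errors can be averaged. High-probability events affect only lower-order terms.

### 3.1 Collecting a Warm Start

These arguments require that a single episode changes the counts only slightly. Stage 1 finds a set of triples on which this holds. The set must contain an optimal trajectory except with probability about $\sqrt{SA/K}$, and finding it must cost only about $\sqrt{SAK}$. We meet both requirements by paying the planner a large reward $B$ for leaving the set, and running Stage 1 for only $K/B$ episodes.

## 4 Main Algorithm

Fix large universal constants $C_0\ll C_1\ll C_2\ll C_3$. We may assume $S,A\ge2$ and $K\ge C_3^2S^8A^3\iota^8$, since otherwise Theorem 1 is trivial. Put
$$\Xi=C_0S\iota,\qquad H_0=\lfloor H/(SK)\rfloor,\qquad H'=H-H_0.$$

**Planning.** A *model* $(\mathcal K,\hat P,N)$ consists of a set $\mathcal K$ of *known* triples, and a row $\hat P_{s,a}$ and a count $N(s,a)$ for each pair that occurs in $\mathcal K$. The routine $\mathrm{Plan}(\mathcal K,\hat P,N;c,B)$ sets $\hat V_0=0$ and, for $0\le t<H'$,
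$$\hat Q(s,a,t)=\begin{cases}r(s,a)+c/N(s,a)+\hat P_{s,a}\hat V_t,&(s,a,t)\in\mathcal K,\\ B,&\text{otherwise,}\end{cases}\qquad \hat V_{t+1}(s)=\max_a\hat Q(s,a,t).$$
It returns the greedy policy. An episode *exits* at its first triple outside $\mathcal K$.

**Reference Model.** An edge $(s,a,y)$ is *frequent* once it has been observed $N_0=\lceil C_1S^2\iota\rceil$ times, and *rare* before that. Labels are updated between episodes. A *period* is a maximal run of Stage 1 episodes with the same labels, so there are at most $S^2A+1$ periods.

At the start of a period we form $P^{\rm ref}$. Frequent edges get their empirical probabilities, computed from all data so far, and the remaining mass becomes a self-loop. Let $T(t)$ be the largest power of two not exceeding $t+1+H_0$. There are $O(\iota)$ such *scales*, and $T_{\max}/T_{\min}\le2SK$. For each scale $T$, compute
$$\hat U_T(s,a)=\max_\pi\ \mathbb E_{\pi,P^{\rm ref}}\Big[\sum_{h\ge0}e^{-h/T}\,\mathbb I[s_h=s]\ \Big|\ s_0=s\Big],$$
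where $\pi$ ranges over stationary deterministic policies with $\pi(s)=a$. This is a discounted planning problem.

**Known Set.** Each period keeps its own data set, initially empty. It stores every transition observed from $(s,a)$, up to a cap of $\lceil K^2\hat U_{T_{\max}}(s,a)\rceil$. Let $n(s,a)$ be the number stored, $I(s,a)$ the number of rare edges among them, and $\hat P_{s,a}$ their empirical law. With $m=C_2S^2\iota^4$, the known set is
$$\mathcal K=\big\{(s,a,t):\ n(s,a)\ge m\,(1+I(s,a))\,\hat U_{T(t)}(s,a)\big\}.\tag{1}$$

**Parameters.** Stage 1 uses
$$B=\lceil S^2A\iota^2\rceil,\quad K_1=\lceil K/B\rceil,\quad \lambda_*=\min\Big\{\frac1{C_3S^5},\,B\sqrt{\frac{SA}K}\Big\},\quad c_*=C_3\Big(\frac\iota{\lambda_*}+\Xi B\Big).$$
Stage 2 uses
$$\lambda_j=\frac{2^{-j/2}}{C_3S^5\iota},\qquad c_j=\frac\ell{\lambda_j},\qquad k_j=2^j\min\{K,\lceil SA\ell/\lambda_0^2\rceil\}.$$
Its *epoch* $j\ge0$ consists of its episodes $k_{j-1}<k\le k_j$, where $k_{-1}=0$.

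**Algorithm 1: Main Algorithm**

*Stage 1: Collecting a warm start.*

1. In each of $K_1$ episodes, form (1) and follow $\mathrm{Plan}(\mathcal K,\hat P,n;c_*,B)$.
2. On an exit at $(s,a,t)$, run the policy attaining $\hat U_{T(t)}(s,a)$ for $T(t)$ steps.
3. At the end, pick one of the $K_1$ episodes uniformly. Let $(\mathcal K,\tilde P,n)$ be the model it used, and put $n_0=n/(C_1\iota)$.

*Stage 2: Regret minimization with a warm start.*

4. Keep $\mathcal K$ fixed. For each pair, store the next states $y_1,\dots,y_n$ observed in this stage before exits, up to a cap of $\lceil Kn_0\rceil$.
5. Before each episode, put $N=n_0+n$ and $\hat P=(n_0\tilde P+\sum_{i\le n}\mathbf 1_{y_i})/N$. In epoch $j$, follow $\mathrm{Plan}(\mathcal K,\hat P,N;c_j,0)$ until exit.

All unspecified actions are arbitrary.

## 5 Regret Analysis

Fix a model. Let $\langle\pi,f\rangle$ be the expected sum of $f(x_h)$ up to and including the exit, when $\pi$ is run under $P$ from $\mu_1$ with horizon $H'$. For $f\ge0$, let $\|f\|$ be the largest such expectation over all policies and feasible starting triples.

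In these sums, $1/N$, $\nu$, $\sigma^2$ and all error terms are taken to vanish outside $\mathcal K$. Let $\bar g=g$ on $\mathcal K$, and $\bar g(s,a,t)=V_{t+1}(s)$ outside $\mathcal K$. Define
$$\Delta^\pi=\langle\pi,\bar g\rangle,\qquad q^\pi=\langle\pi,\mathbf 1_{\mathcal K^c}\rangle,\qquad u^\pi=\langle\pi,1/N\rangle=\sum_{s,a}\frac{d^\pi(s,a)}{N(s,a)},$$
where $d^\pi(s,a)$ is the expected number of visits before exit.

By telescoping, $\Delta^\pi$ is $\mu_1V_{H'}$ minus the expected reward before exit, and $\|\bar g\|\le1$. An optimal policy $\pi^*$ for horizon $H'$ has $\Delta^{\pi^*}\le q^{\pi^*}$. Continuing $\pi$ optimally after the exit, Lemma 3(a) gives
$$\langle\pi,\nu\rangle\le C(1+S^5\Delta^\pi),\qquad\|\nu\|\le CS^2.\tag{2}$$

Call a model *valid* if each $\hat P_{s,a}$ is supported inside the support of $P_{s,a}$ and, for all $f$ of unit range,
$$|(\hat P_{s,a}-P_{s,a})f|\le4\mathbb V(P_{s,a},f)+\frac{\Xi}{N(s,a)},\qquad\|1/N\|\le\frac1{C_1\Xi\iota}.\tag{3}$$

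**Lemma 4 (Planning Inequality).** *Let the model be valid, let $\hat\pi=\mathrm{Plan}(\mathcal K,\hat P,N;c,B)$, and let $\xi(s,a,t)=(\hat P_{s,a}-P_{s,a})V_t$. Suppose $f^\pm\ge0$ satisfy $-f^--c/(2N)\le\xi\le f^+$ on the feasible triples of $\mathcal K$, and $1+B+\|f^+\|+\|f^-\|\le c/(128\Xi)$. Then every mixture $\pi$ of Markov policies satisfies*
$$\tfrac12\Delta^{\hat\pi}+\tfrac c{12}u^\pi+\tfrac B2q^\pi\le2\Delta^\pi+2\langle\pi,f^-\rangle+2\langle\hat\pi,f^+\rangle+5c\,u^{\hat\pi}+2Bq^{\hat\pi}.$$

Call the warm start *good* if $n_0\ge1$, the model $(\mathcal K,\tilde P,n_0)$ is valid, and
$$n_0|(\tilde P-P)f|\le2n_0\mathbb V(P,f)+\Xi/2,\qquad n_0|(\tilde P-P)V_t|\le2\lambda_jn_0\nu+c_j/4\tag{4}$$
for all its pairs, all $f$ of unit range, all feasible $t$, and all $j$ with $k_j\le2K$. Let $\Delta_k,q_k,u_k,d_k$ refer to the policy and model of episode $k$.

**Lemma 5 (Stage 1).** *The warm start is good with probability at least $1-K^{-2}$. With $q^{\pi^*}$ computed for its known set,*
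$$\mathbb E\sum_{k\le K_1}\Delta_k+K\,\mathbb Eq^{\pi^*}\le C(\sqrt{SAK}+S^8A^3\iota^8).$$

**Lemma 6 (Stage 2).** *Given a good warm start, Stage 2 satisfies*
$$\mathbb E\sum_k\Delta_k\le C(\sqrt{SAK\ell}+S^6A\iota^3+Kq^{\pi^*}).$$

**Proof of Theorem 1.** If $H_0>0$, then $H\ge2S$, and Lemma 7(b) below gives $\mu_1(V_H-V_{H'})\le2/K$. So episode $k$ has expected regret at most $\mathbb E\Delta_k+2/K$. A bad warm start contributes at most $K\cdot K^{-2}$. Adding Lemmas 5 and 6 finishes the proof. ∎

## 6 Conclusion

After a burn-in that is polynomial in $S$ and $A$, tabular RL is harder than contextual bandits by a factor $\Theta(\sqrt{\log\log\log\min\{S,H\}})$. We have not determined the exact order during the burn-in, or the sharp dependence on the confidence level. Our use of a fixed comparator also relies on i.i.d. initial states, so the result does not cover adversarial ones.

## References

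- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. ICML, 2014.
- J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- S. Chaiken. A combinatorial proof of the all minors matrix tree theorem. SIAM J. Algebraic Discrete Methods, 1982.
- Yuanlong Chen. Horizon-free tabular reinforcement learning is harder than contextual bandits. arXiv:2612.21737, 2026.
- N. Jiang, A. Agarwal. Open problem: the dependence of sample complexity lower bounds on planning horizon. COLT, 2018.
- H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.
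- S. Li, L. F. Yang. Horizon-free learning for Markov decision processes and games. ICML, 2023.
- Y. Li, R. Wang, L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. FOCS, 2021.
- Y. Seldin, F. Laviolette, N. Cesa-Bianchi, J. Shawe-Taylor, P. Auer. PAC-Bayesian inequalities for martingales. IEEE Trans. Inf. Theory, 2012.
- R. Wang, S. S. Du, L. F. Yang, S. M. Kakade. Is long horizon RL more difficult than short horizon RL? NeurIPS, 2020.
- G. Zamir, V. Boone, M. Zurek, Y. Chen. Closing the log gap: minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.
- Z. Zhang, Y. Chen, J. D. Lee, S. S. Du. Settling the sample complexity of online reinforcement learning. COLT, 2024.
- Z. Zhang, X. Ji, S. S. Du. Is reinforcement learning more difficult than bandits? COLT, 2021.
- Z. Zhang, X. Ji, S. S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. COLT, 2022.
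- R. Zhou, Z. Zhang, M. Fazel, S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

## Appendix A. Technical Lemmas

**Lemma 7.** *(a) From any feasible triple and under any policy, $\mathbb E\sum_h\sigma^2(x_h)\le2$ and $\mathbb E\sum_hg(x_h)\le1$.*

*(b) If $H\ge2S$, then $V_{t+1}(s)-V_t(s)\le2S/H$ for all $t\ge H/2$ and all $s$ reachable from $\mu_1$.*

*Proof.* (a) With $p=P_{s,a}$, we have $g(x)\le V_{t+1}(s)-pV_t$ and
$$\sigma^2(x)\le[pV_t^2-V_{t+1}(s)^2]+2[V_{t+1}(s)-pV_t].$$
Both brackets telescope in expectation.

(b) The reachable states form a closed set, and each can be reached within $S-1$ transitions. So $V_{t_1}\le1$ on this set for $t_1=\lfloor H/2\rfloor+1$. In the sup norm on this set, $\sum_{t<t_1}\|V_{t+1}-V_t\|_\infty\le S$. The terms are non-increasing because the Bellman operator is non-expansive. Hence they are at most $S/t_1$ for $t\ge t_1-1$. ∎

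Part (a) of the next lemma is a PAC-Bayes form of Bernstein's inequality (cf. Seldin et al., 2012).

**Lemma 8.** *Fix $p$, $N>0$, $z\ge0$ and $\lambda\in(0,1]$. Each statement holds with probability at least $1-Ce^{-z}$.*

*(a) Let $(f_i)$ be a fixed countable family of unit range, and $\mu$ a fixed distribution on indices. For all $n$, all $D$, and all distributions $Q\le e^D\mu$,*
$$|G_n(\mathbb E_Qf_i)|\le\lambda n\,\mathbb E_Q\mathbb V(p,f_i)+(D+z)/\lambda.$$

*(b) For all $n\le N$ and all $f$ of unit range, $|G_n(f)|\le N\mathbb V(p,f)+3S(z+\ln2S)$.*

*(c) Let $\lambda\le S^{-2}$, and fix a finite family of $[0,1]$-valued functions that is totally ordered pointwise. For all its members $f$ and all $n\le N$,*
$$|G_n(f)|\le C\lambda N\,pf^2+C(1+z)/\lambda.$$

*Proof.* (a) Since $e^v\le1+v+v^2$ for $|v|\le1$, the two processes $\mathbb E_\mu\exp(\pm\lambda G_n(f_i)-\lambda^2n\mathbb V(p,f_i))$ are supermartingales. By Ville's inequality, each stays below $e^z$ with probability at least $1-e^{-z}$. Change the measure from $\mu$ to $Q$ and apply Jensen's inequality.

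(b) Let $z'=z+\ln2S$. Apply (a) to each indicator $\mathbf 1_y$ with the best $\lambda\le1$. This gives $|G_n(\mathbf 1_y)|\le2\sqrt{Np(y)z'}+2z'$. Substitute in $G_n(f)=\sum_y(f(y)-pf)G_n(\mathbf 1_y)$ and use AM–GM.

(c) Let $\beta(f)=\lambda^2Npf^2$. Let $f_k$ be the smallest member with the same value of $\lfloor4^k\beta\rfloor$ as $f$, and let $f_{-1}=0$. Then $f_{k-1}\le f_k\le f$, and for $k\ge0$,
$$p(f-f_k)^2\le pf^2-pf_k^2\le4^{-k}/(\lambda^2N).$$
For each $k$ and each value of $\lfloor\beta\rfloor$, there are at most $4^k$ links $f_k-f_{k-1}$. Let $k^*$ satisfy $1/2<2^{k^*}\lambda\le1$. For $k\le k^*$, apply (a) to each link separately, with parameter $2^k\lambda$ and with $z+3k+\lfloor\beta\rfloor$ in place of $z$. The failure probabilities sum to $Ce^{-z}$. The link of level $k$ contributes at most $2^{-k}(4+z+3k+2\beta)/\lambda$. Finally $Np(f-f_{k^*})^2\le4$, so (b) bounds the remainder by $C(1+z)/\lambda$. ∎

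**Lemma 9.** *For $k\le2K$, let $N_k>0$ be predictable and non-decreasing, and let $X_k\ge0$ have conditional mean $d_k$. Suppose that for a fixed $\bar N$,*
$$\mathbb E_kX_k^2\le N_kd_k/2,\qquad N_{k+1}\ge\min\{N_k+X_k,\bar N\},\qquad d_k\le\bar N/K.$$
*Then for each fixed $N$, the sum $\Sigma=\sum_k\mathbb I[N/2<N_k\le N]\,d_k/N_k$ has $\mathbb E\Sigma^4\le C$.*

*Proof.* Terms with $N_k\ge\bar N$ sum to at most $2$. For the others, $\min\{v,1\}\ge v-v^2$ gives $d_k/N_k\le2\mathbb E_k\min\{X_k/N_k,1\}$. Their $X_k$, except the last one, sum to at most $N/2$, so these minima sum to at most $2$. Thus every tail of $\Sigma$ has conditional mean at most $6$. Expanding $\Sigma^4$ over ordered indices gives $\mathbb E\Sigma^4\le4!\,6^4$. ∎

We apply this with $X_k$ the number of visits to a pair before exit. If $\|1/N_k\|\le1/4$, the expected number of visits from any feasible triple is at most $N_k/4$. This gives the first hypothesis.

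## Appendix B. Structural Lemmas for Shifted Horizons

This appendix proves Lemma 3. Put
$$w=\lceil H/S^6\rceil,\qquad w_j=2^jw,\qquad J=\max\{20,\lceil6\log_2\min\{S,H\}\rceil\},$$
$$\theta=(\ln J)^{-2},\qquad\eta=\theta^2,\qquad\epsilon_1=J^{-2},\qquad\epsilon_0=(SJ)^{-2}.$$
Then $w_J\ge H$, $\ln\ln J\le C\ell$, $J^2\le CS$, and $\epsilon_0\le\epsilon_1\le\eta\le\theta/8$.

### B.1 Forward and Backward Differences

Let $x=(s,a,t)$ be feasible, $p=P_{s,a}$, and $\delta\ge0$ an integer. Let $e^+=V_{t+\delta}-V_t$. Let $e^-=V_t-V_{t-\delta}$ if $\delta\le t$, and $e^-\equiv1$ otherwise. Define
$$R_x(\delta)=pe^+,\qquad L_x(\delta)=pe^-.$$
Both are non-negative and non-decreasing in $\delta$, and $L_x\le1$. Append to each trajectory a terminal triple with $R=0$, $L=1$ and $g=0$.

If $x'$ follows $x$ and has state $y$, then
$$R_{x'}(\delta)\le e^+(y)+g(x'),\qquad L_{x'}(\delta)\ge e^-(y)-g(x').\tag{5}$$
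To see this, let $a'$ be the action of $x'$. For every $t'\ge1$ we have $r(y,a')+P_{y,a'}V_{t'-1}\le V_{t'}(y)$, and for $t'=t$ the slack is exactly $g(x')$. Take $t'=t\pm\delta$. If $\delta\ge t$, then $L_{x'}(\delta)=1$ and the second inequality is trivial.

For $0\le j<J$, put $R_{x,j}=\min\{1,R_x(w_j-1)\}$ and $L_{x,j}=L_x(w_j-1)$. Set both to $0$ for $j<0$, and to $1$ for $j\ge J$. For stopping times $\tau\le\tau'$, let $\Gamma'=\mathbb E_\tau\sum_{\tau<h\le\tau'}g(x_h)$. By (5) and optional stopping,
$$\mathbb E_\tau R_{x_{\tau'},j}\le R_{x_\tau,j}+\Gamma',\qquad\mathbb E_\tau L_{x_{\tau'},j}\ge L_{x_\tau,j}-\Gamma'.\tag{6}$$

Let $\psi(v)=v^2/(4\theta)$ on $[0,2\theta]$, and $\psi(v)=v-\theta$ beyond. This function is convex. Both $\psi(v)$ and $v-\psi(v)$ are non-decreasing, $1$-Lipschitz, and lie in $[0,v]$. Define
$$\Psi^\pm_x(\delta)=p\psi(e^\pm)-\psi(pe^\pm)\ge0.$$
By (5), in one step $R-\psi(R)$ falls in expectation by at least $\Psi^+-\mathbb Eg(x')$. Likewise $\psi(L)$ rises by at least $\Psi^--\mathbb Eg(x')$. Hence, for every $\epsilon>0$,
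$$\mathbb E_\tau\!\!\sum_{\tau\le h<\tau'}\!\!\mathbb I[R_{x_h}(\delta)\le\epsilon]\,\Psi^+_{x_h}(\delta)\le\epsilon+\Gamma',\qquad\mathbb E_\tau\!\!\sum_{\tau\le h<\tau'}\!\!\Psi^-_{x_h}(\delta)\le\mathbb E_\tau L_{x_{\tau'}}(\delta)+\Gamma'.\tag{7}$$
For the first bound, start telescoping at the first $h$ where the indicator equals $1$.

Let $b$ be the largest multiple of $\theta/4$ not exceeding $pV_t$. Let $\chi_b$ denote clipping to $[b-\theta,b+\theta]$. Write $e=e^\pm$ and $\bar e=pe$. If $\bar e\le\theta/4$, we claim
$$\mathbb V\big(p,\chi_b(V_{t\pm\delta})-\chi_b(V_t)\big)\le32\theta\,\Psi^\pm_x(\delta)+8(\bar e/\theta)^2\sigma^2(x).\tag{8}$$
Where $|V_t-pV_t|\le\theta/2$, neither $V_t$ nor $V_t\pm\bar e$ is clipped. Therefore
$$|\chi_b(V_t\pm e)-\chi_b(V_t)\mp\bar e|\le\min\{|e-\bar e|,2\theta\}+\bar e\,\mathbb I[|V_t-pV_t|>\theta/2].$$
Since $\psi''=1/(2\theta)$ on $[0,2\theta]$, we have $p\min\{|e-\bar e|,\theta\}^2\le4\theta\Psi^\pm_x(\delta)$. Squaring and applying Chebyshev's inequality gives (8).

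### B.2 Three Reference Times

Call $x$ *regular* if $R_{x,0}\le\epsilon_0$. For regular $x$, define the following indices.

- $j_1$ is the largest $j$ with $R_{x,j}\le\epsilon_1$.
- $j_-$ is the largest $j$ with $R_{x,j}\le\eta^2/2$ **and** $L_{x,j}\le\eta$.
- $j_+$ is the largest $j$ with $R_{x,j}\le\eta$ **or** $L_{x,j}\le2\eta$.

Then $j_1,j_+\in[0,J-1]$ and $-1\le j_-\le j_+$. A *shift of size $j$* is a uniform element of $\{0,\dots,w_j-1\}$. We define three independent random times.

- $\rho_0$ is $t$ plus a shift of size $0$.
- $\rho_1$ is $t$ plus a shift of size $j_1$.
- For $\rho_2$, draw $j$ uniformly from $\{\max(j_-,0),\dots,j_+\}$, and then a shift of size $j$. Add it to $t$ if $R_{x,j_+}\le\eta$, and subtract it otherwise.

The mean $\bar e$ of the corresponding difference is always at most $\epsilon_0$, $\epsilon_1$ and $2\eta$, respectively. In particular $\rho_2\ge0$, and (8) applies to all three. Let $n_x=j_+-\max(j_-,0)+1$.

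**Lemma 10 (Few References per Pair).** *For each pair $(s,a)$ there are distributions $\kappa_0,\kappa_1,\kappa_2$ on $\mathbb Z$ such that, for every regular $(s,a,t)$, the law of $\rho_i$ is at most $e^{D_i}\kappa_i$. Here $D_0=CJ$, $D_1=C\ln J$ and $D_2=C\ln\ln J$.*

*Proof.* Take $\kappa_0$ uniform on $\{0,\dots,H+w-1\}$. The density ratio is at most $2^J+1$.

For $\epsilon\in(0,1]$, the *$\epsilon$-landmarks* are $0$ and, for each integer $1\le k\le3/\epsilon$, the first $t'$ with $pV_{t'}\ge k\epsilon$, if there is one. If $pV_{t'}\le2$ and $pV_{t''}\ge pV_{t'}+\epsilon$, then $(t',t'']$ contains a landmark. Thus, for $0\le j\le J$:

- if $R_{x,j}\ge\epsilon$, a landmark lies within $w_j$ of $t$;
- if $L_{x,j}\ge\epsilon$, a landmark lies in $(t-w_j,t]$.

When the value $1$ was assigned by convention, the landmark $0$ serves.

For $\kappa_1$, draw $j$ uniformly from $\{0,\dots,J-1\}$, then a uniform $\epsilon_1$-landmark, then a uniform integer within $3w_j$ of it. Since $R_{x,j_1+1}>\epsilon_1$, a landmark lies within $2w_{j_1}$ of $t$. So the density ratio is at most $CJ/\epsilon_1$.

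For $\kappa_2$, use landmarks with $\epsilon=\eta^2/2$. The *pivots* are $0$, $J$, and the numbers $\lfloor\log_2((t''-t')/w)\rfloor$ for landmarks $t'<t''$, as far as these lie in $[0,J]$. There are $O(\eta^{-4})$ pivots.

Some pivot lies in $[j_-,j_++1]$. This is clear if $j_-\le0$ or $j_+=J-1$. Otherwise $R_{x,j_++1}-R_{x,j_-}\ge\epsilon$ gives a landmark $t''\in[t+w_{j_-},t+w_{j_++1})$. Also $L_{x,j_++1}\ge\epsilon$ gives a landmark $t'\in(t-w_{j_++1},t]$. Their distance lies in $[w_{j_-},2w_{j_++1})$, as required.

To define $\kappa_2$, draw a uniform pivot $j^\circ$. Draw $j\in\{0,\dots,J-1\}$ with probability proportional to $1/(1+|j-j^\circ|)$. Then draw a uniform landmark, and a uniform integer within $3w_j$ of it.

For the pivot just found, every size $j$ used by $\rho_2$ has $1+|j-j^\circ|\le3n_x$. By maximality of $j_-$, some landmark lies within $w_{j_-+1}\le2w_j$ of $t$. So the density ratio is at most $C\eta^{-6}\ln J$. ∎

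Let $\Psi_i(x)$ be the mean of $\Psi_x^\pm(|\rho_i-t|)$, with the sign of the shift. Set it to $0$ if $x$ is not regular.

**Lemma 11 (References Are Accurate along Trajectories).** *Run any policy from a feasible triple, and let $\Gamma=\mathbb E\sum_hg(x_h)$. Then*
$$\mathbb E\sum_h\Psi_0(x_h)\le\epsilon_0+\Gamma,\qquad\mathbb E\sum_h\Psi_1(x_h)\le J(\epsilon_1+\Gamma),\qquad\mathbb E\sum_h\Psi_2(x_h)\le C(1+\Gamma/\eta)\ln J.$$

*Proof.* The first two bounds follow from the first part of (7). Average over $\delta$ and, for $\Psi_1$, sum over the $J$ sizes.

*Blocks.* For regular $x$, let $2^k$ be the least power of two that is at least $j_++1-j_-$. Assign to $x$ the block $[i,i']$, where $i=2^k\lfloor j_-/2^k\rfloor$ and $i'=i+2^{k+1}$. It contains $[j_-,j_++1]$ and has at most $9n_x$ elements. Moreover,
$$R_{x,i}\le\eta^2/2,\qquad L_{x,i}\le\eta,\qquad R_{x,i'}>\eta,\qquad L_{x,i'}>2\eta.\tag{9}$$
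Group the blocks by $k$ and by the parity of $i/2^k$. There are $O(\ln J)$ groups, and two blocks of one group share at most an endpoint. It suffices to bound the contribution of one group by $C(1+\Gamma/\eta)$.

*The block rarely changes.* Let $\tau_1$ be the first step whose block is in the group. Let $\tau_{l+1}$ be the first step after $\tau_l$ with a different block of the group, or the terminal step if there is none. Call $[\tau_l,\tau_{l+1})$ a *stretch*. Every stretch but the last ends with a move down or a move up. Let $\mathsf n$, $\mathsf n_\downarrow$, $\mathsf n_\uparrow$ be the expected numbers of stretches, downward moves and upward moves. Then $\mathsf n\le1+\mathsf n_\downarrow+\mathsf n_\uparrow$.

Consider a stretch with block $[i,i']$. By (9) and monotonicity in $j$, a downward move raises $R_{\cdot,i}$ from at most $\eta^2/2$ to more than $\eta$. An upward move raises $1-L_{\cdot,i'}$ from less than $1-2\eta$ to at least $1-\eta$. Apply (6) and sum over stretches:
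$$\eta\,\mathsf n_\downarrow\le\tfrac12\eta^2\mathsf n+\Gamma,\qquad(1-\eta)\,\mathsf n_\uparrow\le(1-2\eta)\,\mathsf n+\Gamma.$$
Hence $\mathsf n\le1+(1-\eta/2)\mathsf n+3\Gamma/\eta$. It follows that both $\eta\mathsf n$ and $\mathsf n_\downarrow$ are at most $C(1+\Gamma/\eta)$.

*Each stretch is cheap.* Fix a stretch, a size $j\in[i,i']\cap[0,J-1]$, and $\delta<w_j$. An upward move implies $L_{x_{\tau_{l+1}}}(\delta)\le\eta$. So (7) gives
$$\mathbb E_{\tau_l}\!\!\sum_{\tau_l\le h<\tau_{l+1}}\!\!\Big(\mathbb I[R_{x_h}(\delta)\le\eta]\Psi^+_{x_h}(\delta)+\Psi^-_{x_h}(\delta)\Big)\le2\eta+\mathbb P_{\tau_l}[\text{no upward move}]+2\Gamma'.$$
If $x_h$ has this block, then $\Psi_2(x_h)$ is at most $9$ times the average of the summand over $j$ and $\delta$. The group therefore contributes at most $9(2\eta\mathsf n+1+\mathsf n_\downarrow+2\Gamma)\le C(1+\Gamma/\eta)$. ∎

### B.3 Proof of Lemma 3

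For regular $x$, let $\omega_i(x)=\mathbb E\,\mathbb V(p,\chi_b(V_{\rho_i})-\chi_b(V_t))$. With a large enough constant $C$, put
$$\nu(x)=\begin{cases}C\big(\sigma^2+\omega_2\ln J+J\omega_1+S^2\omega_0\big),&x\text{ regular},\\ CS^2\sigma^2,&\text{otherwise.}\end{cases}$$

*Part (a).* By (8), Lemma 11 and Lemma 7(a),
$$\mathbb E\sum\omega_0\le C(\epsilon_0+\Gamma),\qquad\mathbb E\sum\omega_1\le CJ(\epsilon_1+\Gamma),\qquad\mathbb E\sum\omega_2\le C\theta(1+\Gamma/\eta)\ln J.$$
So regular triples contribute at most $C(1+S^2\Gamma)$.

By Lemma 7(a), the other triples contribute at most $CS^2$ times the probability of meeting one. This proves the first claim. If $w=1$, every triple is regular. Otherwise $H>S^6$ and $w-1<H/S^6$. Starting from $\mu_1$, inequalities (5) and (6) and Lemma 7(b) bound that probability by
$$\frac{\mu_1(V_{H'+w-1}-V_{H'})+\Gamma}{\epsilon_0}\le(2S^{-5}+\Gamma)S^2J^2.$$
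Since $J^2\le CS$, the second claim follows.

*Part (b).* If $x$ is not regular, apply Lemma 8(b) to $\lambda S^2V_t$. If $x$ is regular, write
$$V_t=(V_t-b-\theta)_+-(b-\theta-V_t)_++\chi_b(V_t).$$
For each of the $O(1/\theta)$ values of $b$, each of the first two terms ranges over a totally ordered family as $t$ varies. Each has second moment at most $\sigma^2(x)$. Lemma 8(c) and a union bound over $b$ bound their deviations by $C\lambda N\sigma^2+C(\ell+z)/\lambda$.

The function $\chi_b(V_t)$ is the sum of the expectations of the four functions below. All four have unit range.

| Function | Mean variance at most | Tool |
|---|---|---|
| $\chi_b(V_{\rho_2})$ | $2\sigma^2+2\omega_2$ | Lemma 8(a), parameter $\lambda$, $D=C\ln\ln J$ |
| $\chi_b(V_{\rho_1})-\chi_b(V_{\rho_2})$ | $2\omega_1+2\omega_2$ | Lemma 8(a), parameter $\lambda\ln J$, $D=C\ln J$ |
| $\chi_b(V_{\rho_0})-\chi_b(V_{\rho_1})$ | $2\omega_0+2\omega_1$ | Lemma 8(a), parameter $\lambda J$, $D=CJ$ |
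| $\chi_b(V_t)-\chi_b(V_{\rho_0})$ | $\omega_0$ | Lemma 8(b), after scaling by $\lambda S^2$ |

In the first three rows, $\mu$ is the product of the uniform law on $b$ and the relevant $\kappa_i$ from Lemma 10, with $V_{t'}=0$ for $t'<0$. It does not depend on $t$, so each bound holds for all $t$ at once. The variance terms sum to at most $\lambda N\nu(x)$, and the other terms sum to $C(\ell+z)/\lambda$. ∎

## Appendix C. Proof of Lemma 4

Write $\langle\pi,f\rangle^\wedge$ and $\hat u^\pi$ for expectations under $\hat P$. We first show that, for Markov $\pi$ and $f\ge0$,
$$\tfrac12\langle\pi,f\rangle-32\Xi\|f\|\hat u^\pi\le\langle\pi,f\rangle^\wedge\le2\langle\pi,f\rangle+32\Xi\|f\|\hat u^\pi.\tag{10}$$
Normalize $\|f\|=1$. Let $\phi_+(v)=2v-v^2/2$ and $\phi_-(v)=v/2+v^2/4$. On $[0,1]$ we have $1\le\phi_+'\le2$ and $\frac12\le\phi'_-\le1$. For $W$ with values in $[0,1]$,
$$p\phi_+(W)=\phi_+(pW)-\tfrac12\mathbb V(p,W),\qquad p\phi_-(W)=\phi_-(pW)+\tfrac14\mathbb V(p,W).$$
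Applying (3) to $\phi_\pm(W)/32$ therefore gives
$$\hat p\,\phi_+(W)\le\phi_+(pW)+32\Xi/N,\qquad\hat p\,\phi_-(W)\ge\phi_-(pW)-32\Xi/N.$$
Let $W$ be the expected remaining sum of $f$ under $\pi$ and $P$. The slope bounds give $f+\phi_+(pW)\le\phi_+(f+pW)$ and $f+\phi_-(pW)\ge\phi_-(f+pW)$. By backward induction, the remaining sum under $\hat P$ lies between $\phi_-(W)$ and $\phi_+(W)$, up to $32\Xi$ times the remaining sum of $1/N$ under $\hat P$. This proves (10). Taking $f=1/N$ gives $u^\pi/3\le\hat u^\pi\le4u^\pi$.

By telescoping, the planner's objective at $\pi$ equals
$$\mu_1V_{H'}+\langle\pi,\ c/N+\xi-\bar g+B\mathbf 1_{\mathcal K^c}\rangle^\wedge.$$
Apply (10) to $\bar g$, $B\mathbf 1_{\mathcal K^c}$ and $f^\pm$. By hypothesis, the error terms total at most $c\hat u/4$. So the bracket at $\hat\pi$ is at most
$$5cu^{\hat\pi}+2\langle\hat\pi,f^+\rangle-\tfrac12\Delta^{\hat\pi}+2Bq^{\hat\pi},$$
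and the bracket at $\pi$ is at least
$$\tfrac c{12}u^\pi-2\langle\pi,f^-\rangle-2\Delta^\pi+\tfrac B2q^\pi.$$
Since $\hat\pi$ maximizes the objective, the lemma follows. It extends to mixtures by linearity. ∎

## Appendix D. Proof of Lemma 5

**Good event.** Given the start of a period, the data stored for a pair are an initial segment of an i.i.d. sequence. The range from $\hat U_{T_{\min}}(s,a)$ to the cap is fixed at that time, and by (11) below it meets $O(\iota)$ dyadic intervals. Lemmas 8 and 3(b) with $z=C\iota$ show that, with probability at least $1-K^{-3}$, the following hold at the start of every episode.

- **(G1)** In $P^{\rm ref}$, the empirical probability of each frequent edge is within a factor $e^{1/S}$ of the truth.
- **(G2)** $n\,P_{s,a}(\text{rare edges})\le2I+C\iota$.
- **(G3)** For pairs in $\mathcal K$ and $f$ of unit range, $|G_n(f)|\le2n\mathbb V(P_{s,a},f)+\Xi/2$.
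- **(G4)** For pairs in $\mathcal K$ and feasible $t$, $|G_n(V_t)|\le2\lambda n\nu+C\iota/\lambda$. Here $\lambda$ is $\lambda_*$ or any $\lambda_j$ with $k_j\le2K$.

(G1) and (G2) use Lemma 8(a) for a single indicator, with $\lambda=1/(8S)$ and $\lambda=1/2$. That bound is uniform in the sample size, so $H$ does not enter.

We stop all sums before the first episode at whose start one of these statements fails. This changes the final bound by $O(1)$.

**Stationary policies.** Let $P^\circ$ be $P$ with every rare edge replaced by a self-loop. Trajectories under $P$ and $P^\circ$ can be coupled until the first rare edge. Define $U_T$ as $\hat U_T$, but under $P^\circ$.

Consider a stationary policy with transition matrix $Q$. Its discounted number of visits to $s$ from $s$ is $U=[(\mathrm{Id}-e^{-1/T}Q)^{-1}]_{ss}$, a principal minor divided by the determinant. By the matrix-tree theorem (Chaiken, 1982), both are polynomials of degree at most $S$, with non-negative coefficients, in the off-diagonal entries of $Q$. By (G1), passing between $P^\circ$ and $P^{\rm ref}$ changes $U$ by a factor at most $e^2$. This is a discounted form of the stability lemma of Zhang et al. (2022).

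Let $\tau_1,\tau_2,\dots$ be the i.i.d. times between visits to $s$. Then $1/U=\mathbb E[1-e^{-\tau_1/T}]$. By concavity of $1-e^{-v}$,
$$1\le\hat U_T\le\hat U_{T'}\le(T'/T)\hat U_T\qquad\text{for }T\le T'.\tag{11}$$
By subadditivity of $1-e^{-v}$ and Markov's inequality, with $l=\lfloor U/4\rfloor$,
$$\mathbb P[\tau_1+\dots+\tau_l\ge T]\le\frac{l}{(1-1/e)U}\le\frac12.$$
So with probability at least $1/2$, a run of step 2 of Algorithm 1 either sees a rare edge or visits $(s,a)$ at least $\hat U_T(s,a)/30$ times.

**Number of exits.** At most $S^2AN_0$ episodes see a rare edge. Fix a period, a pair and a scale. By (1), the second outcome occurs at most $30m(1+I^*)+1$ times, where $I^*$ is the value of $I$ at the start of the period's last episode. The cap does not interfere, since $m(1+I^*)\le m(1+SN_0)\le K$. The values $I^*$ sum to at most $S^2AN_0$ over all periods and pairs. Hence
$$\mathbb E\sum_kq_k\le Cm\iota\,(S^3A^2+S^2AN_0)\le CS^6A^2\iota^6.\tag{12}$$

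**Validity.** Let $F(s,a,t)=1/\hat U_{T(t)}(s,a)$ on $\mathcal K$, and $F=0$ outside. We claim $\|F\|\le CS\iota$.

Fix $s$ and $T$. Consider the discounted problem under $P^\circ$ with discount $e^{-1/T}$ and reward $\mathbb I[s_h=s]/U_T(s,a_h)$. It has a stationary deterministic optimal policy. By the definition of $U_T$, its value is at most $1$ from every state. A scale $T$ lasts at most $T$ steps, so any policy collects at most $e$ of this reward in expectation during that scale.

Sum over states and scales. Under $P$, the expected sum of $F$ up to and including the first rare transition is then at most some $F_0=O(S\iota)$. By (1) and (G2), a known triple produces a rare edge with probability at most $C\iota F/m$. So a rare edge occurs before exit with probability at most $C\iota F_0/m\le1/2$. Restarting after that edge gives $\|F\|\le F_0+\|F\|/2$, which proves the claim.

Thus $\|1/n\|\le\|F\|/m\le C/(C_2S\iota^3)$. With (G3) and (G4), this shows that each model of Stage 1 is valid and yields a good warm start.

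Also $d_k(s,a)\le\|F\|\,\hat U_{T_{\max}}(s,a)$, so Lemma 9 applies within each period, with $\bar N$ equal to the cap. Summing over periods, pairs and dyadic intervals,
$$\mathbb E\sum_ku_k\le CS^3A^2\iota.\tag{13}$$

**Putting all together.** By (G4), Lemma 4 applies with $f^-=2\lambda_*\nu$ and $f^+=2\lambda_*\nu+c_*/(2n)$. Take $\pi=\pi^*$, and let $q_k^*$ be its exit probability in the model of episode $k$. Using (2), $\Delta^{\pi^*}\le q^*_k$ and $B\ge12$, we get
$$\Delta_k+Bq^*_k\le C(\lambda_*+c_*u_k+Bq_k).$$
Sum over $k$ and substitute (12), (13) and the parameters:
$$\mathbb E\sum_{k\le K_1}(\Delta_k+Bq_k^*)\le C\big(\lambda_*K_1+c_*S^3A^2\iota+BS^6A^2\iota^6\big)\le C\big(\sqrt{SAK}+S^8A^3\iota^8\big).$$
The warm start comes from a uniform episode, and $K\le BK_1$. So $K\,\mathbb Eq^{\pi^*}\le B\,\mathbb E\sum_kq_k^*$. ∎

## Appendix E. Proof of Lemma 6

Condition on the warm start. Let $\bar K\le2K$ be the first $k_j\ge K$, and let $\bar c$ be the corresponding $c_j$. Since $\Delta_k\ge0$, we may analyze $\bar K$ episodes. The parameters satisfy
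$$\bar c\le c_0+\sqrt{2K\ell/(SA)},\qquad\sum_j\lambda_jk_j\le C\bar cSA.$$
Sums over $(s,a)$ run over the pairs that occur in $\mathcal K$.

**The comparator.** Let $\bar\pi$ maximize
$$\bar c\sum_{s,a}\ln\big(n_0+\bar Kd^\pi\big)-\bar K\Delta^\pi$$
over mixtures of Markov policies, and put $M=n_0+\bar Kd^{\bar\pi}$. Similar trade-offs between regret and coverage appear in contextual bandits (Agarwal et al., 2014). Here $\bar\pi$ is used only in the proof. First-order optimality gives, for every mixture $\pi$,
$$\bar c\sum_{s,a}\frac{n_0+\bar Kd^\pi}M+\bar K\Delta^{\bar\pi}\le\bar cSA+\bar K\Delta^\pi.$$
Apply this to $\pi^*$, and to the expected average of the policies played. With $N^{\rm end}$ the final count,
$$\bar K\Delta^{\bar\pi}\le\bar cSA+\bar Kq^{\pi^*},\qquad\bar c\,\mathbb E\sum_{s,a}\frac{N^{\rm end}}M\le\bar cSA+\mathbb E\sum_k\Delta_k.\tag{14}$$
Neither $\bar\pi$ nor $M$ depends on the samples of Stage 2.

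**Error variables.** Fix a pair. For $i\in\mathbb Z$, say that its count is at *level* $i$ if it lies in $(2^{i-1}M,2^iM]$. Because of the cap, only $O(\iota)$ levels can occur. Let $Z_{j,i}$ be the least number $Z\ge1$ such that
$$|G_n(V_t)|\le\lambda_j2^iM\nu+Zc_j\qquad\text{for all }n\le2^iM\text{ and all feasible }t.$$
By Lemma 3(b), $\mathbb P[Z_{j,i}>C(1+z)]\le Ce^{-z}$. Let $\Sigma_i$ be the sum of $d_k/N_k$ over all episodes at level $i$, and put $Y_{j,i}=Z_{j,i}\Sigma_i$. Lemma 9 and Cauchy–Schwarz give $\mathbb EY_{j,i}^2\le C$.

For downward errors, define
$$\zeta_j(s,a,t)=\min\Big\{2\sigma^2,\ \sup_{n\ge1}\frac{(-G_n(V_t)-c_j/4)_+}n\Big\}.$$
Lemma 8(a) for the single function $V_t$ gives $\mathbb P[\zeta_j>v\sigma^2]\le Ce^{-vc_j/8}$ for $0<v\le2$. So $\mathbb E\zeta_j\le C\sigma^2/c_j$. Since $\bar\pi$ is fixed, Lemma 7(a) gives
$$\mathbb E\langle\bar\pi,\zeta_j\rangle\le C/c_j\le C\lambda_j.\tag{15}$$

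Let $\mathcal G$ be the event that the following hold for all pairs, epochs and possible levels: $Z_{j,i}\le C\iota$, and $|G_n(f)|\le2^iM\,\mathbb V(P_{s,a},f)+\Xi/2$ for all $n\le2^iM$ and all $f$ of unit range. It has probability at least $1-K^{-2}$.

**One episode.** On $\mathcal G$, (4) shows that every model of Stage 2 is valid. We have $N_k\xi=n_0(\tilde P-P)V_t+G_n(V_t)$ and $\Xi\le c_j/2$. So in epoch $j$, Lemma 4 applies with
$$f^+=4\lambda_j\nu+2c_jZ_{j,i}/N_k,\qquad f^-=2\lambda_j\nu+\zeta_j,$$
where $i$ is the current level of the pair. Its norm condition follows from (2), (3), $Z_{j,i}\le C\iota$ and $\|\zeta_j\|\le4$. Taking $\pi=\bar\pi$ and using (2),
$$\Delta_k+\frac{c_j}3\sum_{s,a}\frac{d^{\bar\pi}}{N_k}\le C\Big(\Delta^{\bar\pi}+\lambda_j+\langle\bar\pi,\zeta_j\rangle+c_j\sum_{s,a}Z_{j,i}\frac{d_k}{N_k}\Big).\tag{16}$$

**The comparator's bonus.** Let $N^{(j)}$ be the count at the start of epoch $j\ge1$. Since $n_0\le N_k$, we have $d^{\bar\pi}/N_k\ge(M/N_k-1)/\bar K$. Epoch $j-1$ has at least $k_j/4$ episodes, and $N_k\le N^{(j)}$ throughout it. Summed over all episodes, the second term on the left of (16) is therefore at least
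$$\sum_{j\ge1}\frac{c_jk_j}{17\bar K}\sum_{s,a}\frac M{N^{(j)}}-\bar cSA.\tag{17}$$

**The learner's bonus.** Let $\alpha_j=\alpha k_j/\bar K$ for a small constant $\alpha>0$. For all $Y\ge0$ and $v>0$, we have $Y\le v+v^{-1/3}Y^{4/3}$. Take $v=\alpha_j2^{|i|}$. A level $i$ occupied in epoch $j\ge1$ satisfies $N^{(j)}\le2^iM<2N^{\rm end}$. So for each pair,
$$\sum_{k\in\text{epoch }j}Z_{j,i}\frac{d_k}{N_k}\le2\alpha_j\frac M{N^{(j)}}+4\alpha_j\frac{N^{\rm end}}M+\alpha_j^{-1/3}\sum_{i\in\mathbb Z}2^{-|i|/3}Y_{j,i}^{4/3}.$$
Multiply by $Cc_j$, and sum over pairs and $j\ge1$. For small enough $\alpha$, the three terms are handled as follows.

1. The first is cancelled by (17).
2. The second has expectation at most $\frac12(\bar cSA+\mathbb E\sum_k\Delta_k)$, by (14) and $\sum_jc_j\alpha_j\le2\alpha\bar c$.
3. The third has expectation at most $C\bar cSA$, because $c_j\alpha_j^{-1/3}=\alpha^{-1/3}\bar c\,(k_j/\bar K)^{1/6}$ is a geometric sequence.

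In epoch $0$, the last term of (16) sums to at most $Cc_0\sum_{s,a}\sum_iY_{0,i}$ over the $O(\iota)$ possible levels. Its mean is at most $Cc_0SA\iota$.

Sum (16) on $\mathcal G$ and make the cancellation. The terms left on the right are non-negative, so we may bound their expectations without the indicator of $\mathcal G$. By (14) and (15),
$$\mathbb E\sum_k\Delta_k\le C\big(\bar cSA+c_0SA\iota+Kq^{\pi^*}\big)+\tfrac12\mathbb E\sum_k\Delta_k+1.$$
Rearrange, and use $c_0\le CS^5\iota^2$. ∎

## Appendix F. Proof of Theorem 2

We follow Chen (2026). The remaining time encodes one of $m$ contexts, all contexts share the same arms, and delays force the agent to report its context. We use random delays so that any horizon can be accommodated. Notation in this appendix is local.

Let $m$ be the largest power of two with $2^{15D}\le\min\{S,H\}$, where $D=(2m^2)^m$. If there is no such $m$ above a large constant, then $\ell=O(1)$. In that case the bound $\Omega(\sqrt{SAK})$ follows by applying Auer et al. (2002) in each of $S-2$ contexts; see Chen (2026, Section 4.1). Otherwise $\ln m\ge\ell/C$. Put
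$$L=m^2,\qquad d_i=(2L)^{m+1-i}\ \ (1\le i\le m+1),\qquad\delta=2^{-D},\qquad\phi(v)=\tfrac12+\tfrac1\pi\arctan(v/m).$$

**Construction.** One *unit* of time is $H/2^{12D}$ steps. A *delay of length $n$* is a chain of $n$ states, each left with probability $2^{12D}/H$ under every action. In units, its duration has mean $n$ and variance at most $n$.

An episode draws independent uniform integers $i\in[1,m]$, $b\in(10D,12D]$ and $u\in[-3m,3m]$. Put $\beta=2^{b-d_{i+1}-1}\ge2^{9D}$. A delay of length $2^{12D}-\beta$ leads to the *node* $(1,u,b)$.

At a node $(j,u,b)$ with $j\le L$, the following happens.

1. The agent enters a uniformly random *site* of the node. A site is a complete binary tree with $m$ leaves. A leaf and an action form an *arm*, so a site has $A'=mA$ arms.
2. The chosen arm draws $y\in\{\pm1\}^m$ and leads to the state $(j,u,b,y)$.
3. From there the agent picks a *report* $i'\in[1,m]$ in another complete binary tree.
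4. A delay of length $2^{b-d_{i'}}$ leads to the node $(j+1,u+y_{i'},b+d_{i'+1})$. If $j=L$, it leads instead to a state that pays $\phi(u+y_{i'}+3i')$ and moves to a sink.

There are no other rewards. A node is *central* if $|u|\le m$ and $11D<b\le12D$. Other nodes have one site, whose arms draw fair signs.

Always $b\le13D$, so all states outside central sites number at most $2^{14D}\le S/2$. Give all central nodes the same number of sites, as large as the state budget allows, and pad with unused states. The number $Z$ of central sites satisfies $SA/C\le ZA'\le SA$.

Each central arm independently has *type* $i$ with probability $1/(2A')$ for each $i$, and otherwise is *null*. Its signs are independent and fair, except that $\mathbb Ey_i=\epsilon$ for type $i$. Here
$$n^*=\lceil10KL/(ZA')\rceil,\qquad\epsilon^2=\frac{\ln m}{2n^*}.$$
Since $K\ge S^2A$, we have $n^*\ge S$ and $\epsilon\le m^{-6}$.

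**Truthful reports are optimal.** An episode is *on track* while three conditions hold: the first delay left between $\beta/2$ and $3\beta/2$ units, no later delay has exceeded twice its length, and every report has been $i$. By Chebyshev's inequality, each delay violates its condition with probability at most $\delta$. Truthful delays have total length at most $2^{b-Ld_{i+1}}\le\beta/8$, where $b$ is the initial value. The trees take fewer than $\beta/4$ units. So an episode that stays on track is paid.

Call the last report, initially $i$, the *current index*. Call $u+3\cdot(\text{current index})$ the *score*.

- A report above the current index starts a delay of length at least $2\beta$. With at most $3\beta/2$ units left, it ends in time with probability at most $\delta$.
- A report equal to the current index changes the score by the corresponding sign.
- A lower report decreases the score by at least $2$.

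Let $W_j(v)$ be the mean of $\phi$ at $v$ plus a sum of $L-j$ fair signs. Suppose the report of round $j$ produces score $v$ and at most $3\beta/2$ units remain. By backward induction, the optimal value is then at most $W_j(v)+L(\epsilon+\delta)$. On track, it is at least $W_j(v)-L\delta$.

At all attainable scores, $W_j\ge1/(Cm)$ and $W_j'\ge1/(Cm^3)$. For $|v|\le5m$ we have $W_j'\ge1/(Cm)$. So, on track, a false report loses at least $1/(Cm^3)$ in optimal value. Consequently the optimal value after a pull depends on $y$ only through $y_i$. At a central node, its two values differ by at least $1/(Cm)$. All arms take equally long. Therefore, if a site has an arm of type $i$, choosing an arm of another type loses at least $\epsilon/(Cm)$.

**Reduction to finding good arms.** For a central site $z$, define, given the history before episode $k$,
$$e_k(z,i)=\mathbb P[z\text{ has an arm of type }i]-\max_a\mathbb P[\text{arm }a\text{ of }z\text{ has type }i]\in[0,1].$$
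The posterior is a product over arms, and an episode visits a site at most once. So an on-track visit to $z$ loses at least $\epsilon\,e_k(z,i)/(Cm)$ in expectation. The regret is the expected sum of all such one-step losses.

Define a shadow path that copies the sites and signs of the episode until it leaves the track. The shadow path always reports $i$, and afterwards uses fair signs. A false report loses more than $L\epsilon/m$, so it pays for all later terms of the shadow path. The regret of episode $k$ is thus at least
$$\frac\epsilon{Cm}\Big(\mathbb E\sum_{\text{central }z\text{ on the shadow path}}e_k(z,i)-L(L+1)\delta\Big).$$

Fix $i$ and a central node $(j,u,b)$. Exactly one initial value of $b$ leads to it, because $Ld_2\le D$. With fair signs, Chebyshev's inequality shows that the shadow path is at $u$ in round $j$ with probability at least $\frac3{4(6m+1)}$. The biases reduce this by a factor no smaller than $(1-\epsilon)^L\ge1/2$. Hence, given the past, each pair $(z,i)$ occurs with probability at least $L/(CZm)$.

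We show next that the average of $\mathbb Ee_k(z,i)$ over $(z,i)$ is at least $1/5$. The total regret is then at least
$$\frac{KL\epsilon}{Cm}\ge\frac{\sqrt{SAK\ln m}}C,$$
which proves the theorem.

**Good arms are hard to find.** A site has an arm of type $i$ with prior probability at least $1-e^{-1/2}>0.39$. Let $\hat a$ be the maximizer in $e_k(z,i)$. Call an arm *heavy* if it was pulled more than $n^*$ times before episode $k$, and *light* otherwise.

Fix an arm $a$. Let $\mathbb P_0$ be the law given that $a$ is null, so $\mathbb P_0\le2\mathbb P$. Let $\Lambda_i$ be the likelihood ratio of type $i$ on the first $n^*$ draws of $a$. Under $\mathbb P_0$, the $\Lambda_i$ are independent, with mean $1$ and second moment $(1+\epsilon^2)^{n^*}\le\sqrt m$.

The events $\{a\text{ heavy}\}$ and $\{\hat a=a,\ a\text{ light}\}$ depend on the draws of $a$ only through the first $n^*$. By Cauchy–Schwarz,
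$$\mathbb P[\hat a\text{ is light and has type }i]\le\sum_a\frac{m^{1/4}\sqrt{2\mathbb P[\hat a=a]}}{2A'}\le m^{-1/4}.$$
The average of the $\Lambda_i$ has variance at most $m^{-1/2}$, so
$$\frac1m\sum_i\mathbb P[a\text{ is heavy and has type }i]\le\frac{2\mathbb P[a\text{ heavy}]+m^{-1/4}}{2A'}.$$
At most $KL/n^*\le ZA'/10$ arms are heavy. Summing over $a$ and averaging over sites, the average of $\mathbb Ee_k(z,i)$ is at least $0.39-0.1-\frac32m^{-1/4}\ge1/5$. ∎
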